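# A Short Convergence Proof for Powered Stochastic Optimization with Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The PB-SVRGE algorithm of Yang (2023) applies the Powerball function to a variance-reduced gradient estimator. The main theorem of that paper bounds the average squared $(1+\gamma)$-norm of the mini-batch gradients on smooth non-convex problems. We give a short, self-contained proof, based on viewing each step as the orthogonal projection of the estimator onto a line. The analysis then reduces to two scalar inequalities: the slope of the objective along this line is bounded above by the decrease of the objective and below by the gradient norm, in both cases up to sampling errors. The argument has no free parameter, and it avoids a step of the original proof in which a non-negative error term is discarded. Under the same assumptions and with the same learning rate, it gives a single bound that implies the original one for every admissible value of its parameter.

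**Keywords:** Powerball function, variance reduction, orthogonal projection, non-convex optimization

## 1. Introduction

Training a model on $n$ examples commonly amounts to solving

$$\min_{w\in\mathbb R^d} f(w)=\frac1n\sum_{i=1}^n f_i(w), \tag{1}$$

where the losses $f_i$ are smooth and need not be convex. Powered methods for Problem (1) move against a gradient estimate $v$ after transforming it by the Powerball function

$$\sigma_\gamma(v)=\big(\operatorname{sign}(v_i)\,|v_i|^\gamma\big)_{i=1}^d,\qquad \gamma\in[0,1],$$

which sends zero entries to zero. Yang (2023) took $v$ to be the stochastic variance reduced gradient (SVRG) estimator and called the method PB-SVRGE. Its convergence guarantee, Theorem 1 of that paper, is our subject.

The original analysis bounds the decrease of $f$ in terms of the estimator $v$, and then converts this into a bound on the mini-batch gradient. Both stages lose a constant factor. We work instead with the true slope of $f$ along the updating direction, which a completed square extracts directly from the smoothness inequality.

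### 1.1 Our Contributions

- We prove Theorem 1 of Yang (2023) from one short lemma and three inequalities. The resulting bound is slightly stronger and covers all $\gamma\in[0,1]$.
- The proof closes a gap in the original argument, described in Remark 2.
- As a supplement, we obtain the bounds of Theorems 2 and 3 of Yang (2023) for the damped learning rate at which their proofs are carried out. The main proof does not use this supplement.

### 1.2 Notation

We write $x\cdot y$ for the inner product, $\|x\|$ for the Euclidean norm and $\|x\|_r$ for the $r$-norm. For a mini-batch $S$ of size $b$, let $\nabla f_S=\frac1b\sum_{i\in S}\nabla f_i$. Let $\mathbf 1\in\mathbb R^d$ be the all-ones vector and let $p=\frac{1+\gamma}{1-\gamma}\in[1,\infty]$, so that $\|\mathbf 1\|_p=d^{\frac{2}{1+\gamma}-1}$. Define the norm

$$N(x)=\frac{\|x\|_{1+\gamma}}{\sqrt{\|\mathbf 1\|_p}}.$$

Since $1+\gamma\le2$, the power mean inequality gives $d^{-1/(1+\gamma)}\|x\|_{1+\gamma}\le d^{-1/2}\|x\|$, that is,

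$$N(x)\le\|x\|. \tag{2}$$

### 1.3 Organization of the Work

Section 2 reviews earlier work. Section 3 contains the algorithm, the main theorem and its complete proof. Section 4 treats damped learning rates, and Section 5 concludes.

## 2. Related Work

Yuan et al. (2019) introduced the Powerball method and interpreted it as steepest descent in a non-Euclidean norm. Their deterministic analysis already uses the learning rate (3) below. Zhou et al. (2020) analyzed the stochastic method pbSGD on non-convex problems. Yang (2023) carried this line of analysis over to the SVRG estimator of Johnson and Zhang (2013). His argument is the closest earlier work, and the only one we know of for the theorem considered here. Chzhen and Schechtman (2023) and Jiang et al. (2024) studied variance reduction for sign methods, and Lu et al. (2026) studied a powered momentum method. Their guarantees concern different algorithms and learning rates.

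Our ingredients have precedents. The inequality in Lemma 1 is inequality (15) of Yang (2023), which we reprove by a standard supporting-hyperplane argument. Completing the square in the smoothness inequality is a familiar device for inexact gradient steps; see, e.g., Li et al. (2021). For $\gamma=0$ and vectors without zero entries, the projection below is the scaled sign operator of Karimireddy et al. (2019). What we add is the reduction of the PB-SVRGE analysis to a single directional derivative.

## 3. Powered Stochastic Optimization with Variance Reduction

We first recall the algorithm.

> **Algorithm 1** PB-SVRGE (Yang, 2023)
>
> **Input:** starting point $\tilde w^0$, epoch length $K$, number of epochs $\mathfrak S=T/K$, mini-batch size $b$, power coefficient $\gamma$.
>
> For $s=0,\dots,\mathfrak S-1$:
>
> 1. Set $w_0^{s+1}=\tilde w^s$ and compute $\nabla f(\tilde w^s)$.
> 2. For $k=0,\dots,K-1$, draw a fresh mini-batch $S$ of size $b$ and set
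> $$v_k^{s+1}=\nabla f_S(w_k^{s+1})-\nabla f_S(\tilde w^s)+\nabla f(\tilde w^s),\qquad w_{k+1}^{s+1}=w_k^{s+1}-\eta_k\,\sigma_\gamma(v_k^{s+1}).$$
> 3. Set $\tilde w^{s+1}=w_K^{s+1}$.

We use the same learning rate as Yang (2023), who specifies it inside the proof, just before his inequality (10). With $v=v_k^{s+1}$ and $L$ the smoothness constant of Assumption 1 below, it is

$$\eta_k=\frac{v\cdot\sigma_\gamma(v)}{L\|\sigma_\gamma(v)\|^2}, \tag{3}$$

and the iterate does not move if $v=0$. In terms of the unit vector $u=\sigma_\gamma(v)/\|\sigma_\gamma(v)\|$, a step from $w$ to $w^+$ reads

$$w^+=w-\frac1L\,(u\cdot v)\,u. \tag{4}$$

Thus the algorithm projects $v$ onto the line spanned by $u$ and takes a gradient step with learning rate $1/L$. If $v=0$, we let $u$ be any fixed unit vector, and (4) remains true.

**Remark 1.** The learning rate has to be read as part of the theorem. Take $n=d=b=1$, $f(w)=w^2/2$, $\tilde w^0=1$, $L=1$, $\hat\sigma=0$ and $\theta=1/2$. The bound (8) below then equals $4/T$, whereas the quantity it bounds tends to $1$ as the learning rates tend to zero.

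### 3.1 Convergence Analysis of PB-SVRGE

The assumptions are those of Yang (2023).

**Assumption 1.** *Every $f_i$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz in the Euclidean norm.*

**Assumption 2.** *Samples are drawn independently of the past. For every $w$, a sampled index $i$ satisfies $\mathbb E[\nabla f_i(w)]=\nabla f(w)$ and $\mathbb E\|\nabla f_i(w)-\nabla f(w)\|^2\le\hat\sigma^2$.*

We use them through their standard consequences

$$f(y)\le f(x)+\nabla f(x)\cdot(y-x)+\frac L2\|y-x\|^2, \tag{5}$$

$$\mathbb E\|\nabla f_S(x)-\nabla f(x)\|^2\le\frac{\hat\sigma^2}{b}, \tag{6}$$

where the point $x$ in (6) is determined before $S$ is drawn. The mini-batch may consist of independent draws or be a uniformly random subset. On expanding the square in (6), the cross terms have zero mean in the first case and non-positive mean in the second.

**Lemma 1.** *For every $v\in\mathbb R^d$, the unit vector $u$ in (4) satisfies $N(v)\le u\cdot v$.*

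**Proof** We may assume $v\ne0$. By (2), the point $z=N(v)u$ satisfies $N(z)\le N(v)$. The convex function $\phi(x)=\frac1{1+\gamma}\sum_i|x_i|^{1+\gamma}$ increases with $N(x)$ and has $\sigma_\gamma(v)$ as a subgradient at $v$. Hence $\sigma_\gamma(v)\cdot(z-v)\le\phi(z)-\phi(v)\le0$, and so $N(v)=u\cdot z\le u\cdot v$. ■

We can now prove the main result. The bound (8) is Theorem 1 of Yang (2023).

**Theorem 1.** *Let $w^*$ minimize $f$, and put $\Delta=\mathbb E[f(\tilde w^0)-f(w^*)]$. Under Assumptions 1 and 2, for every $\gamma\in[0,1]$, every $T=\mathfrak SK\ge1$ and every $\theta\in(0,1)$, Algorithm 1 with the learning rate (3) satisfies*

$$\mathbb E\left[\frac1T\sum_{s=0}^{\mathfrak S-1}\sum_{k=0}^{K-1}\|\nabla f_S(w_k^{s+1})\|_{1+\gamma}^2\right]\le\frac{4L\|\mathbf 1\|_p\,\Delta}{T}+\frac{26\|\mathbf 1\|_p\,\hat\sigma^2}{b} \tag{7}$$

$$\le\frac{4L\|\mathbf 1\|_p\,\Delta}{T(1-\theta)}+\frac{8\|\mathbf 1\|_p\,\hat\sigma^2}{b\,\theta(1-\theta)}. \tag{8}$$

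**Proof** Consider one step from $w$ to $w^+$, with snapshot $\tilde w$ and estimator $v$. Write $g=\nabla f(w)$ and $h=\nabla f_S(w)$, and denote the two sampling errors by

$$\alpha=\|h-g\|,\qquad \beta=\|h-v\|=\|\nabla f_S(\tilde w)-\nabla f(\tilde w)\|.$$

Then $|u\cdot v-u\cdot g|\le\alpha+\beta$. We bound the slope $u\cdot g$ from both sides. By (4) and (5),

$$2L\big(f(w)-f(w^+)\big)\ \ge\ 2(u\cdot g)(u\cdot v)-(u\cdot v)^2\ =\ (u\cdot g)^2-(u\cdot v-u\cdot g)^2\ \ge\ (u\cdot g)^2-(\alpha+\beta)^2. \tag{9}$$

By the triangle inequality, (2) and Lemma 1,

$$N(h)\ \le\ N(v)+\beta\ \le\ u\cdot v+\beta\ \le\ u\cdot g+(\alpha+2\beta). \tag{10}$$

Square (10), using $(x+y)^2\le2x^2+2y^2$, and insert (9):

$$N(h)^2\ \le\ 4L\big(f(w)-f(w^+)\big)+2(\alpha+\beta)^2+2(\alpha+2\beta)^2. \tag{11}$$

By (6), each of $\alpha^2$, $\beta^2$ and $\alpha\beta\le\frac12(\alpha^2+\beta^2)$ has mean at most $\hat\sigma^2/b$. The last two terms of (11) therefore have total mean at most $(2\cdot2^2+2\cdot3^2)\hat\sigma^2/b=26\hat\sigma^2/b$.

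Each step starts where the previous one ends, so the $T$ differences $f(w)-f(w^+)$ sum to at most $f(\tilde w^0)-f(w^*)$. Averaging (11) over all steps, taking expectations and multiplying by $\|\mathbf 1\|_p$ gives (7). Finally, (8) holds because $1-\theta\le1$ and $8/(\theta(1-\theta))\ge32$. ■

**Remark 2.** We compare this proof with the original one. All equation numbers in this remark refer to Yang (2023).

(i) The original proof occupies displays (9)–(24). It separates the cross term by Young's inequality with the parameter $\theta$ in (11)–(13), and estimates a ratio of power sums by Hölder's inequality in (14)–(16). It then splits two squared norms, one from below and one from above, in (17)–(19). In our proof the cross term is absorbed by an identity, no ratio of power sums occurs, and no squared norm is split from below. The parameter $\theta$ serves only to compare the final bounds.

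(ii) In passing from (19) to (20), the original proof removes the non-negative term
$$\frac{1-\theta}{2L\|\mathbf 1\|_p}\|\nabla f_S(\tilde w^s)-\nabla f(\tilde w^s)\|_{1+\gamma}^2$$
from an upper bound, which is not a valid deduction. Keeping this term and estimating it directly adds $2\|\mathbf 1\|_p\hat\sigma^2/b$ to the result. Our Theorem 1 shows that the stated constants are nevertheless correct.

## 4. Powered Stochastic Optimization with Damped Learning Rates

Theorems 2 and 3 of Yang (2023) concern a Barzilai–Borwein type learning rate with parameters $\eta_0,\zeta,\tau>0$ and a second mini-batch size $b_H\ge1$. Their proofs replace this rate by $\zeta/(b_H\tau)$, and then choose $\zeta$ at each step so that it becomes

$$\eta_k=\frac{1}{b_H}\cdot\frac{v\cdot\sigma_\gamma(v)}{L\|\sigma_\gamma(v)\|^2}. \tag{12}$$

We establish both bounds for the rate (12). We do not claim them for the Barzilai–Borwein rate itself. With small fixed $\eta_0$ and $\zeta/\tau$, that rate violates them on the example of Remark 1.

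**Theorem 2.** *Let $\mu=2-1/b_H$ and $\theta\in(0,\mu)$. Under Assumptions 1 and 2, run Algorithm 1 with the learning rate (12), and let $G$ denote the left-hand side of (7). Then*

$$G\le\frac{4b_HL\|\mathbf 1\|_p\,\Delta}{(\mu-\theta)T}+\frac{8\|\mathbf 1\|_p\,\hat\sigma^2}{b\,\theta(\mu-\theta)}. \tag{13}$$

*If the estimator is replaced by the plain mini-batch gradient $v=\nabla f_S(w)$, then*

$$G\le\frac{2b_HL\|\mathbf 1\|_p\,\Delta}{(\mu-\theta)T}+\frac{\|\mathbf 1\|_p\,\hat\sigma^2}{b\,\theta(\mu-\theta)}. \tag{14}$$

Since $b_H(\mu-\theta)=2b_H-\theta b_H-1$, these are the bounds (27) and (38) of Yang (2023).

**Proof** By conditioning, we may assume that $\tilde w^0$ is fixed. There are then finitely many trajectories, so all expectations exist. Keep the notation of the previous proof, and put

$$t=u\cdot v,\qquad e=u\cdot(v-g),\qquad \delta=f(w)-f(w^+).$$

Now $w^+=w-tu/(b_HL)$, so (5) gives

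$$2b_HL\,\delta\ \ge\ 2t(t-e)-t^2/b_H\ =\ \mu t^2-2et. \tag{15}$$

For (14) we argue as Yang (2023) does. Here $v=h$, so $N(h)\le t$ and $\mathbb E[e^2]\le\hat\sigma^2/b$. Inserting $2et\le\theta t^2+e^2/\theta$ in (15) yields $(\mu-\theta)N(h)^2\le2b_HL\delta+e^2/\theta$. Averaging over the steps and taking expectations gives (14).

For (13), write $\|X\|_{L^2}=(\mathbb E[X^2])^{1/2}$ and put $\rho=\|(h-g)+(h-v)\|$. Since $|e|\le\|(h-g)-(h-v)\|$, the parallelogram law and (6) give

$$\mathbb E[e^2+\rho^2]\le2\,\mathbb E[\alpha^2+\beta^2]\le4\hat\sigma^2/b. \tag{16}$$

The conditional mean of $v$ given the past is $g$. Jensen's inequality and Lemma 1 therefore give $\|N(g)\|_{L^2}\le\|N(v)\|_{L^2}\le\|t\|_{L^2}$. Moreover, $2N(h)\le N(g)+N(v)+\rho$ by (2). As $\mu\le2$, it follows that

$$\mu\|N(h)\|_{L^2}\ \le\ \|\mu t\|_{L^2}+\|\rho\|_{L^2}\ \le\ \|\mu t-e\|_{L^2}+\|e\|_{L^2}+\|\rho\|_{L^2}.$$

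By (15), we have $(\mu t-e)^2\le2\mu b_HL\delta+e^2$. Squaring the last display with $(x+y+z)^2\le2x^2+4y^2+4z^2$ and using (16), we obtain

$$\mu^2\,\mathbb E[N(h)^2]\ \le\ 4\mu b_HL\,\mathbb E[\delta]+\mathbb E[6e^2+4\rho^2]\ \le\ 4\mu b_HL\,\mathbb E[\delta]+24\hat\sigma^2/b.$$

Averaging over the steps gives

$$G\le\frac{4b_HL\|\mathbf 1\|_p\,\Delta}{\mu T}+\frac{24\|\mathbf 1\|_p\,\hat\sigma^2}{b\mu^2}.$$

This implies (13), because $\mu-\theta\le\mu$ and $\theta(\mu-\theta)\le\mu^2/4$. ■

## 5. Conclusion

With the learning rate used in its analysis, a PB-SVRGE step is an inexact gradient step along a single line. Bounding the true slope along this line from above and from below proves the main theorem of Yang (2023), with smaller constants and no auxiliary parameter. The same viewpoint gives the two companion bounds for damped learning rates.

## References

Evgenii Chzhen and Sholom Schechtman. SignSVRG: fixing SignSGD via variance reduction. arXiv:2305.13187, 2023.

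Wei Jiang, Sifan Yang, Wenhao Yang, and Lijun Zhang. Efficient sign-based optimization: Accelerating convergence via variance reduction. arXiv:2406.00489, 2024.

Rie Johnson and Tong Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *Advances in Neural Information Processing Systems*, pages 315–323, 2013.

Sai Praneeth Karimireddy, Quentin Rebjock, Sebastian U. Stich, and Martin Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In *International Conference on Machine Learning*, 2019.

Zhize Li, Hongyan Bao, Xiangliang Zhang, and Peter Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *International Conference on Machine Learning*, 2021.

Yao Lu, Dengdong Fan, Shixun Zhang, and Yonghong Tian. PowerStep: Memory-efficient adaptive optimization via $\ell_p$-norm steepest descent. arXiv:2605.10335, 2026.

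Zhuang Yang. Improved powered stochastic optimization algorithms for large-scale machine learning. *Journal of Machine Learning Research*, 24(241):1–29, 2023.

Ye Yuan, Mu Li, Jun Liu, and Claire Tomlin. On the Powerball method: Variants of descent methods for accelerated optimization. *IEEE Control Systems Letters*, 3(3):601–606, 2019. Preprint version: arXiv:1603.07421.

Beitong Zhou, Jun Liu, Weigao Sun, Ruijuan Chen, Claire J. Tomlin, and Ye Yuan. pbSGD: Powered stochastic gradient descent methods for accelerated non-convex optimization. In *International Joint Conference on Artificial Intelligence*, pages 3258–3266, 2020.
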